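# Noise releases accurate memories from the synaptic trampoline of an overloaded Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Gaudio, Ghimenti and Ganguli found that short-term Hebbian plasticity can trap a noiseless, overloaded Hopfield network near a stored memory. We study how much of this plastic retrieval survives white neuronal noise of any strength $T>0$, in the limit of infinitely many neurons. We prove an explicit ceiling on the load $\alpha$ at which a high overlap can be kept forever. The ceiling is the same for every noise level, every gain, and every nonnegative integrable plasticity kernel. An overlap that never drops below $0.97$ requires $\alpha\le0.158$, against the $0.138$ predicted without plasticity. For one synaptic timescale $p\to\infty$, and a strength $k$ exceeding a fixed multiple of $p$, a plateau forbidden by the ceiling lasts for a time $\exp[(1+o(1))(2\ln2-1)k^2p/8T]$. We exhibit a network that completes a partial cue, keeps the result for this time, and then does worse than the cue. Finally, above the ceiling and with the pattern itself as cue, the best lifetime with one timescale is $\exp\Theta(k^3)$. Two timescales give a doubly exponential lifetime, and no such kernel beats a tower of exponentials of height $O(k)$.

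## I. Introduction

A recurrent network can keep a pattern alive in two ways. The pattern may be an attractor of couplings learned long ago, or it may be written into synapses that decay and are continually rewritten by the activity itself. The Hopfield model [1] is the standard example of the first mechanism. It fails above a load of about $0.138$ patterns per neuron [2], although an overloaded network still approaches a cued pattern before drifting away [3]. Networks whose synapses evolve together with their neurons [4,5] provide the second mechanism.

Del Gaudio, Ghimenti and Ganguli [6] combined the two. Their static calculation shows little change in capacity. Their dynamical mean-field theory (DMFT), however, shows that plasticity can catch the transient and hold it above capacity, which they call a trampoline mechanism. Hara and Kabashima [7] mapped the resulting basins of attraction. Both works treat deterministic neurons and solve the mean-field equations numerically. Reference [6] leaves the effect of noise as an open question.

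Noise has been studied in related settings. These include equilibrated spins with adiabatically slow couplings [8], and biochemical switches in which a slow feedback loop protects a fast one [9]. Multiple synaptic timescales are also known to protect memories from being overwritten [10]. The mathematical capacity results of Refs. [11–13] concern the energy landscape without plasticity. We know of no earlier bound on the capacity or lifetime of plastic retrieval under noise.

Can stronger or slower synapses make plastic retrieval permanent? The obstacle is that the plastic field on a neuron is an echo of that neuron's own past. A long enough fluctuation of one neuron therefore overwrites its trace, at a cost that does not grow with the network. To turn this observation into a bound, one must control the crosstalk from the other patterns, which has its own memory, over arbitrarily long times and without detailed balance.

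In this work we obtain that control from a positivity property of the DMFT. It lets us couple each neuron to a mirror image, in the spirit of synchronization by noise [14]. The result is a capacity ceiling close to the static prediction at high overlap, whatever the plasticity. A large-deviation argument [15] then gives the exact lifetime exponent for strong, slow plasticity.

Section II defines the model and its DMFT. Section III gives the ceiling. Section IV treats the lifetime and the optimal timescale, and Sec. V discusses what remains open. Proofs are in the Appendices.

## II. Model and dynamics

We take $N$ neurons with outputs $\phi_i=\tanh\gamma x_i$, and $P\simeq\alpha N$ independent uniform patterns $\xi^a\in\{\pm1\}^N$. The dynamics is

$$dx_i=\Big[-x_i+\sum_j(J_{ij}+A_{ij})\phi_j\Big]dt+\sqrt{2T}\,dB_i,\qquad J_{ij}=\frac1N\sum_a\xi_i^a\xi_j^a, \tag{1}$$

$$A_{ij}(t)=\frac1N\int_0^tK(t-s)\,\phi_i(s)\phi_j(s)\,ds. \tag{2}$$

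The $B_i$ are independent Brownian motions, and $T>0$. The kernel $K\ge0$ has finite strength $k=\int_0^\infty K$. The model of Ref. [6] has $T=0$ and the *exponential kernel* $K=kw$, where $w(s)=e^{-s/p}/p$.

The cue is $x_i(0)=\xi_i^1X_i$. The $X_i$ are independent copies of a sub-Gaussian variable $X\not\equiv0$, independent of the patterns and the noise. The overlap

$$m(t)=\lim_{N\to\infty}\frac1N\sum_i\xi_i^1\phi_i(t)$$

exists as a limit in probability (App. A).

Fix two levels $0<\mu\le m_*<1$. We say that the network *holds the memory up to time $\tau$* if

$$m\ge\mu\ \text{ on }[0,\tau],\qquad m\ge m_*\ \text{ on }[\tau/2,\tau]. \tag{H}$$

Taking $\mu<m_*$ allows the network to start from a poorer cue. When $\mu=m_*$, we call $\tau_*=\inf\{t:m(t)<m_*\}$ the *lifetime*.

It is convenient to sample the outputs on a time grid of spacing $\Delta$, with $1/\Delta$ an integer, and to let $\Delta\to0$ at the end. Let $[t]$ be the last grid time not exceeding $t$, and put $\phi_t=\tanh\gamma x([t])$. After multiplication by $\xi_i^1$, a typical neuron obeys

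$$dx=[-x+h(t)+I(t)]\,dt+\sqrt{2T}\,dB,\qquad x(0)=X, \tag{3}$$

with Hebbian and plastic fields

$$h(t)=m(t)+\eta(t)+\alpha\psi_t,\qquad I(t)=\int_0^tK(t-s)C_\phi(t,s)\phi_s\,ds.$$

Here $m(t)=\langle\phi_t\rangle$ and $C_\phi(t,s)=\langle\phi_t\phi_s\rangle$. The crosstalk $\eta$ is a centered Gaussian process, constant between grid times and independent of $X$ and $B$. On the grid,

$$\psi=(1+R)\phi,\quad 1+R=(1-r)^{-1},\quad r(t,s)=\Big\langle\frac{\partial\phi_t}{\partial\eta(s)}\Big\rangle,\quad\langle\eta(t)\eta(s)\rangle=\alpha\langle\psi_t\psi_s\rangle. \tag{4}$$

These are the equations of Ref. [6] with noise added. We write $\|\cdot\|$ for the root mean square, and $q(t)=\|\phi_t\|^2$.

**Lemma 1 (positivity).** *As long as $m$ has stayed at least $\mu$, the following hold.*

1. *$C_\phi\ge\mu^2$, $R\ge0$, and $\phi_t$ is nondecreasing in $\eta$.*
2. *For any coefficients $c_t$,*
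$$\Big\|\sum c_t\eta(t)\Big\|=\sqrt\alpha\,\Big\|\sum c_t\psi_t\Big\|\le(1+\sqrt\alpha)\Big\|\sum c_t\phi_t\Big\|.$$
3. *One can write $\eta(t)=\sigma(t)z+\eta_\perp(t)$, with $z$ a standard Gaussian independent of $\eta_\perp$. The ratio $\ell(t)=\langle z\phi_t\rangle/m(t)$ is nonnegative, and*
$$\sigma=m(\sqrt\alpha+\ell),\qquad\alpha\sum_sR(t,s)\le\sqrt\alpha\,m(t)\ell(t)/\mu. \tag{5}$$

Since $m\ell\le1$, it follows that $|h-\eta|=O(1)$ and $\|\eta\|=O(1)$. Constants $c>0$ and $O(\cdot)$ may depend on $\alpha,\gamma,T,\mu,m_*$, the cue and any fixed tolerances. They never depend on $K$ or $\Delta$.

## III. Permanent retrieval with neuronal noise

Let $G$ be the standard Gaussian density, and define

$$M(y)=\operatorname{erf}(y/\sqrt2),\qquad\lambda(y)=2G(y)/M(y).$$

Let $y_*$ solve $M(y_*)=m_*$, put $\lambda_*=\lambda(y_*)$, and set

$$\bar\alpha(m_*,\mu)=\left(\frac{1-y_*\lambda_*}{y_*-\lambda_*/\mu}\right)^2. \tag{6}$$

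If the denominator is not positive, we set $\bar\alpha=\infty$.

**Theorem 1 (capacity ceiling).** *Let $\alpha>\bar\alpha(m_*,\mu)$. Take any $T>0$, gain, cue and kernel $K\ge0$ of finite strength $k$.*

*(a) Property (H) fails for all large $\tau$. In particular, one cannot have both $\inf_tm(t)\ge\mu$ and $\liminf_{t\to\infty}m(t)\ge m_*$.*

*(b) If $\mu=m_*$, then $\tau_*$ is at most a tower of exponentials of height $O(1+k)$, whatever the timescales in $K$.*

Without plasticity or noise, and at infinite gain, the replica calculation [2] assigns the overlap $m_*$ to the load $\alpha_{\rm AGS}=[m_*/y_*-2G(y_*)]^2$. Our ceiling is

$$\bar\alpha(m_*,m_*)=\frac{\alpha_{\rm AGS}}{(m_*-\lambda_*/y_*)^2},$$

so the ratio of the two tends to one as $m_*\to1$.

| Required overlap $m_*=\mu$ | 0.999 | 0.99 | 0.97 | 0.95 | 0.90 | 0.79 |
|---|---|---|---|---|---|---|
| Largest load without plasticity [2] | 0.0900 | 0.126 | 0.138 | 0.138 | 0.138 | 0.138 |
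| Ceiling for every kernel, rounded up | 0.0905 | 0.132 | 0.158 | 0.172 | 0.201 | 0.398 |

At the classical overlap $0.97$, plasticity can thus improve on the static capacity by at most 15% if recall is to be permanent.

The proof in App. B exploits a runaway. Noise eventually makes each neuron forget its plastic trace, after which neurons with sufficiently adverse crosstalk $z$ lose their preference for the pattern. This raises the correlation $\ell$ between activity and crosstalk. By Eq. (5), the crosstalk grows in turn. Above the ceiling, this process cannot stop while $m\ge m_*$.

## IV. Lifetime of plastic retrieval

### A. Escape from the trampoline

For the exponential kernel, define

$$S=\frac{2\ln2-1}{8}\,\frac{k^2p}{T},\qquad\kappa_0=\max\Big\{1,\frac{64\gamma\Lambda}{\mu^2}\Big\},\qquad\Lambda=2(\gamma T-\gamma^{-1})^2+6T. \tag{7}$$

**Theorem 2 (lifetime).** *Let $K=kw$, and let $p\to\infty$ with $k\ge\kappa_0p$ and all other parameters fixed. Fix $\delta\in(0,1)$.*

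*(a) If $m\ge\mu$ on $[0,k^3]$, then $m(t)-m(k^3)\to0$ uniformly for $k^3\le t\le e^{(1-\delta)S}$.*

*(b) If $\alpha>\bar\alpha(m_*,\mu)$, then (H) fails at $\tau=e^{(1+\delta)S}$ for all large $p$.*

The exponent has a simple interpretation. If noise keeps a neuron flipped for a time $u$, the plastic field opposing the flip is $k(2e^{-u/p}-1)$. Cancelling this field until it vanishes costs

$$\frac{k^2}{4T}\int_0^{p\ln2}(2e^{-u/p}-1)^2\,du=S.$$

The theorem shows that interactions between neurons neither shorten nor lengthen this time to leading exponential order. The Lyapunov function of Ref. [6] does not contain $p$, so $TS$ is not a barrier height of that landscape.

### B. A memory that is recalled and then lost

Consider the *partial cue* in which $X=g>0$ with probability $\beta\in(0,1]$, and $X=0$ otherwise.

**Theorem 3 (pattern completion).** *Fix $\alpha,\gamma,g,\beta$ and $\epsilon,\delta\in(0,1)$. Let $\kappa$ be large enough, let $0<T\le1/\kappa$, and take $K=kw$ with $p=k/\kappa$. For all large $k$, we have $m\ge m(0)-\epsilon$ on $[0,1]$, and*

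$$m(t)\ge\beta+(1-\beta)M\big(\sqrt{\beta/\alpha}\big)-\epsilon\qquad\text{for }1\le t\le e^{(1-\delta)S}.$$

For example, take $\alpha=1/2$, $\gamma=3.4$, $g=1$ and $\beta=0.8$. The overlap rises from $0.798$ to above $0.95$, at more than three times the classical capacity. But $\bar\alpha(0.79,0.79)<1/2$, so Theorem 2(b) applies. The overlap falls below $0.79$ at time $e^{(1+o(1))S}$, at which point noise has undone the entire gain from recall.

### C. Optimal synaptic timescale

Slow synapses resist noise better, but they must be written before the transient ends. This conflict selects a timescale for durability.

**Theorem 4 (optimal timescale).** *Let $X\equiv g$, $m_*<\tanh\gamma g$ and $\alpha>\bar\alpha(m_*,m_*)$. Fix $T>0$ and let $k\to\infty$.*

*(a) For exponential kernels, $ck^3\le\sup_p\ln\tau_*\le O(k^3)$. Reaching this order requires $p/k$ to stay bounded away from $0$ and $\infty$.*

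*(b) The kernel $K(s)=k^{0.9}e^{-s}+(k/p)e^{-s/p}$, with $p=\exp(k^{1/4})$, has strength $(1+o(1))k$ and lifetime $\tau_*\ge\exp\exp(k^{1/4})$.*

In (b), a vanishing fraction of the total strength holds the pattern while the slow synapses are written.

## V. Outlook

At high overlap, the static and dynamical findings of Ref. [6] describe different time regimes of a noisy network. Plasticity can hold a memory far above capacity for a very long time, but it adds little to the load at which that memory is permanent. Three questions remain.

First, we prove that the overlap falls below a level, not that it tends to zero. The ceiling with $\mu=m_*$ is finite only for $m_*$ above about $0.69$, and it weakens for poor cues. At the values $\alpha=0.2$ and $m(0)\approx0.46$ used in the figures of Ref. [6], it excludes only permanent overlaps above about $0.95$. It therefore does not settle the fate of lower plateaus there.

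Second, the optimal lifetime at strength $k$ lies between a double exponential and a tower. We do not know whether each further timescale adds another exponential.

Third, positivity of the kernel is essential to our proofs. Anti-Hebbian components, and synapses that stop learning once written, are not covered by the ceiling.

## Appendix A: DMFT derivation and positivity

In this Appendix we justify Eqs. (3) and (4), following the discretization strategy of Ref. [16], and prove Lemma 1. After a change of signs, $\xi^1=\mathbf1$ and $J=\mathbf{11}^{\mathsf T}/N+\Xi^{\mathsf T}\Xi$. The matrix $\Xi$ has independent uniform entries $\pm N^{-1/2}$, and its operator norm is almost surely $O(1)$ for large $N$.

### 1. The sampled network

We use the state evolution theorem for rectangular matrices in Ref. [17], Sec. 2.3. Consider the iteration

$$v^n=\Xi\phi^n-\sum_{j<n}\langle\partial_j\phi^n\rangle u^j,\qquad\eta^n=\Xi^{\mathsf T}u^n-\alpha\sum_{j\le n}\langle\partial_ju^n\rangle\phi^j.$$

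Here $u^n$ is a coordinatewise Lipschitz function of $v^0,\dots,v^n$. Likewise, $\phi^{n+1}$ is a coordinatewise Lipschitz function of $\eta^0,\dots,\eta^n$ and of i.i.d. sub-Gaussian side variables independent of $\Xi$. The theorem assumes that the matrices $\langle\phi^n\phi^j\rangle$ and $\alpha\langle u^nu^j\rangle$ are nonsingular. It states that the empirical laws of $v$ and $\eta$ converge in Wasserstein-2 distance to centered Gaussians with these respective covariances. The convergence of $\eta$ is joint with the side variables, from which it is independent in the limit.

Take $u=(1-r)^{-1}v$. Then $u^n=\Xi\phi^n$ and $\Xi^{\mathsf T}\Xi\phi^n=\eta^n+\alpha\psi^n$. Define $\phi^{n+1}$ by integrating Eq. (3) over one grid step, with $X$ and the integrated noises as side variables. Each step has fresh noise, so the covariances are nonsingular.

This iteration differs from the sampled network only in using the limits of $m$ and $C_\phi$ in place of their empirical values. By induction, the root-mean-square difference vanishes over any fixed number of steps.

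### 2. Removing the grid

In root-mean-square norm, the synaptic input is a Lipschitz function of the output history, with constant $\|J\|_{\rm op}+3k$. The expected displacement during one grid step is of order $\sqrt\Delta$. By Gronwall's inequality, the sampled and original networks differ by order $\sqrt\Delta$ in expectation, uniformly in $N$, for any fixed kernel and horizon.

Hence $m$ and $C_\phi$ exist for Eq. (1), and are locally uniform limits of their sampled versions. Each argument below uses a finite horizon, and $\bar\alpha$ is continuous where finite. We may therefore work with Eq. (3) for small $\Delta$, after lowering $\mu$ and $m_*$ slightly.

### 3. Proof of Lemma 1

A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. Gaussian vectors with nonnegative covariances are associated [18]. So are single variables, and unions of independent associated vectors [19].

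Suppose $C_\phi$ and $r$ are nonnegative up to some grid time. Then so are $R=r+r^2+\cdots$ and the covariance of $\eta$. The next output is thus a nondecreasing function of the associated vector formed by $X$, $\eta$ and the integrated noises. It follows that the next row of $r$ is nonnegative, and that $C_\phi(t,s)\ge m(t)m(s)$. This proves part 1 by induction.

For part 2, put $Z=c^{\mathsf T}r\eta$. Gaussian integration by parts gives $\langle Z\,c^{\mathsf T}\phi\rangle=\|Z\|^2$. Hence

$$\sqrt\alpha\,\|c^{\mathsf T}r\psi\|=\|Z\|\le\|c^{\mathsf T}\phi\|,$$

and the claim follows from $\psi=\phi+r\psi$.

For part 3, split $\alpha\langle\psi_t\psi_s\rangle$ into the product of the means and the covariance. This gives the decomposition of $\eta$, with $\sigma=\sqrt\alpha(1+R)m$. Integration by parts gives $\langle z\phi\rangle=r\sigma=\sqrt\alpha Rm$. Both relations in Eq. (5) follow, because $R\ge0$ and $m\ge\mu$. ∎

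We will often use the integrated equation

$$x(t)=Xe^{-t}+\zeta(t)+\int_0^te^{-(t-s)}[h(s)+I(s)]\,ds, \tag{A1}$$

where $d\zeta=-\zeta\,dt+\sqrt{2T}\,dB$ and $\zeta(0)=0$. We also use the following tail estimate. If a centered Gaussian process $Z$ has $\|Z(s)\|\le\epsilon$, then the supremum of $\int^te^{-(t-s)}|Z(s)|\,ds$ over a unit interval has sub-Gaussian norm $O(\epsilon)$. Indeed, the supremum is at most $e$ times the value at the right endpoint, and the triangle inequality for that norm applies.

## Appendix B: Mirror coupling and the capacity ceiling

In this Appendix we prove Theorem 1.

### 1. Two scalar inequalities

*The ratio $(1-y\lambda)/(y-\lambda/\mu)$ decreases in $y$ wherever its denominator is positive.*

First take $\mu=1$, and put $\theta=y\lambda$ and $s=y^2$. Since $\lambda'=-\lambda(y+\lambda)$, the derivative is negative exactly when $1/\theta+1-s>\theta$. The series $1/\theta=\sum_{n\ge0}s^n/(2n+1)!!$ gives

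$$\theta\le\frac3{3+s},\qquad\frac1\theta+1-s\ge2-\frac{2s}3+\frac{s^2}{15}+\frac{s^3}{105}.$$

For $s\le3$, use $\theta\le1-s/6$ and $1-s/2+s^2/15>0$. For $s\ge3$, the last polynomial in the display is at least $1/3+27/105>1/2\ge\theta$. For $\mu<1$, the extra factor $(y-\lambda)/(y-\lambda/\mu)$ is also positive and decreasing.

*Let $f$ be bounded and nondecreasing, and suppose $f(z)+f(-2y-z)\le\rho(z)$, where $y>0$ and $\rho\ge0$. Then*

$$\langle zf\rangle\ge\lambda(y)\langle f\rangle-O(\langle\rho\rangle), \tag{B1}$$

*uniformly for $y$ in compact subsets of $(0,\infty)$.*

Put $H(z)=(z-\lambda)G(z)$ and $z_\pm=-y\pm v$, with $v>0$. Then

$$H(z_-)=-(y+v+\lambda)e^{-2yv}G(z_+)$$

is negative and $O(G(z_+))$. Therefore

$$\langle(z-\lambda)f\rangle\ge\int_0^\infty[H(z_+)-H(z_-)]f(z_+)\,dv-O(\langle\rho\rangle).$$

The bracket has the sign of $v-(y+\lambda)\tanh yv$. This function is convex and vanishes at zero, so it changes sign at most once, from negative to positive. The bracket integrates to $2G(y)-\lambda M(y)=0$. Since $f$ is nondecreasing, the integral is nonnegative.

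### 2. The mirror neuron

Given $b>0$ and an integer $L$, a *reset* is an interval $[t_0,t_0+2L]$, with $t_0$ an integer, throughout which $\phi_t\le-1+b/(\alpha+k)$.

**Lemma 2.** *Let $\alpha>\bar\alpha$. There are positive constants $b,\epsilon,n,L_0$ such that (H) fails whenever some integer $L\ge L_0+\ln(1+k)$ satisfies both conditions below.*

*(i) $\int_L^\tau K\le b$.*

*(ii) Each subinterval of $[\tau/2,\tau]$ of length $\Theta=\tau/2n$ contains a reset with probability at least $1-\epsilon$.*

*Proof.* Assume (H). The inequality $\langle(z+y_*)\phi_t\rangle\le\langle|z+y_*|\rangle=2G(y_*)+y_*m_*$ shows that $\ell\le\lambda_*$ on $[\tau/2,\tau]$. Define

$$Y(\ell)=\frac{1+\sqrt\alpha\,\ell/\mu}{\sqrt\alpha+\ell},\qquad\bar Y(\ell)=\max_{[\ell,\lambda_*]}Y.$$

By the first scalar inequality, $\alpha>\bar\alpha$ implies $Y(\lambda(y))<y$ for all $y\ge y_*$. As $\lambda$ decreases to zero, we get $\lambda(Y(\ell))>\ell$ on $[0,\lambda_*]$, and the same holds for $\bar Y$. By compactness, there is a $\delta>0$ with

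$$\lambda(\bar Y(\ell)+\delta)\ge\ell+2\delta\qquad\text{for }0\le\ell\le\lambda_*. \tag{B2}$$

Set $b=\delta\mu\sqrt\alpha/2$. We claim that if $\ell\ge\ell_0\ge0$ on $[t_1,\tau]$, with $t_1\ge\tau/2$, then $\ell\ge\ell_0+\delta$ on $[t_1+\Theta,\tau]$. Starting from $\ell_0=0$ and applying the claim $n>\lambda_*/\delta$ times contradicts $\ell\le\lambda_*$.

To prove the claim, put $y=\bar Y(\ell_0)+\delta$ and $z'=-2y-z$. Let $\tilde x$ solve Eq. (3) with the same kernels and the same $B$ and $\eta_\perp$. Start it from $-X$, and replace $m+\sigma z$ by $-m-\sigma z'$. Then $-\tilde x$ is an ordinary neuron with crosstalk variable $z'$ and noises $-B,-\eta_\perp$. Thus the nondecreasing function $f_t(z)=\langle\phi_t\mid z\rangle$ satisfies

$$\langle\tilde\phi_t\mid z\rangle=-f_t(-2y-z).$$

Write $D=\tilde x-x$ and $u=\tilde\phi-\phi$. The noises cancel, leaving

$$\dot D=-D+2(\sigma y-m)+\alpha(Ru)_t+\alpha u_t+\int_0^tK(t-s)C_\phi(t,s)u_s\,ds.$$

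At all times, $\dot D\ge-D-O(1+k)$. For $t\ge t_1$, Eq. (5) and $u\ge-2$ give

$$2(\sigma y-m)+\alpha Ru\ge2\sigma\,[y-Y(\ell)]\ge4b.$$

Suppose a reset starts at $t_0\ge t_1$. During the reset, $u\ge-b/(\alpha+k)$. For $t\ge t_0+L$, and as long as this bound persists, condition (i) shows that the last two terms of $\dot D$ sum to at least $-3b$. Hence $\dot D\ge-D+b$, and

$$D(t_0+2L)\ge b-e^{-L}[2|X|+O(1+k)].$$

For large $L_0$, this is positive outside an event of probability $\epsilon$. From then on $u\ge0$, so the differential inequality persists and $D$ stays positive up to time $\tau$.

By (ii), $\phi_t\le\tilde\phi_t$ on $[t_1+\Theta,\tau]$ outside an event of probability $2\epsilon$. Equation (B1) therefore applies to $f_t$ with $\langle\rho\rangle\le4\epsilon$. It gives $\ell(t)\ge\lambda(y)-O(\epsilon)$. For small $\epsilon$, Eq. (B2) proves the claim. ∎

### 3. Waiting time for a reset

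The plastic field opposing a reset that starts at $t_0$ is, up to an error $b$, at most

$$U(t)=\Big[\int_0^tK(t-s)C_\phi(t,s)\operatorname{sgn}(t_0-s)\,ds\Big]_+\le\int_{t-t_0}^\infty K. \tag{B3}$$

**Lemma 3.** *Let $m\ge\mu$ on $[0,\tau]$. Fill a subinterval of length $\Theta$ with consecutive blocks $[t_0-1,t_0+2L]$. Suppose three quarters of the blocks satisfy $\int_{t_0}^{t_0+2L}U^2\le\Sigma^2$. Then a reset occurs with probability at least $1-\epsilon$, provided*

$$4T\ln\Theta\ge\big[\Sigma+O\big(k+\sqrt L\ln(2+k)\big)\big]^2. \tag{B4}$$

*Proof.* Call a block good if it obeys the bound on $U$, if $|x(t_0-1)|\le O(1+k)$, and if $\int\eta^2\le O(L)$ over the block. We have $\|x\|=O(1+k)$ and $\|\eta\|=O(1)$. With large enough constants, Markov's inequality shows that half the blocks are good with probability at least $1-\epsilon/2$.

Condition on $X$, on the whole path $\eta$, and on $B$ up to the start of a good block. Choose $x_{\rm s}=O(\ln(2+k))$ positive, with $\tanh\gamma x_{\rm s}\ge1-b/(\alpha+k)$. Using large constants, define a force

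$$F=\begin{cases}|\eta|+O(1+k)&\text{on }[t_0-1,t_0],\\|\eta|+U+x_{\rm s}+O(1)&\text{on }[t_0,t_0+2L].\end{cases}$$

Let $d\hat\zeta=(-\hat\zeta+F)\,dt+\sqrt{2T}\,dB$, with $\hat\zeta(t_0-1)=0$. Suppose $|\hat\zeta|\le1$ throughout the block. The process $x-\hat\zeta$ has input $h+I-F$ and no noise. The first part of $F$ brings it below $-x_{\rm s}-1$ by time $t_0$. The second part keeps it there, by induction over the grid, since $I\le U+b$ while the reset lasts. So a reset occurs.

When $F=0$, the event $|\hat\zeta|\le1$ is symmetric and has probability at least $e^{-O(L)}$. By the Cameron–Martin formula and Jensen's inequality, its actual conditional probability is at least

$$\exp\Big[-\frac1{4T}\int F^2-O(L)\Big].$$

Moreover, $(\int F^2)^{1/2}\le\Sigma+O(k+\sqrt L\ln(2+k))$. There are order $\Theta/L$ successive attempts. Under Eq. (B4), the probability that half the blocks are good and all attempts fail is at most $\epsilon/2$. ∎

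### 4. Proof of Theorem 1

By Eq. (B3), we can always take $\Sigma=k\sqrt{2L}$. Condition (ii) of Lemma 2 then holds once $\ln\tau\ge O((1+k)^2L)$.

For (a), choose $L$ large enough that $\int_L^\infty K\le b$. The statement about the limit inferior follows by lowering the levels slightly.

For (b), let $L_1$ be an integer equal to a large constant multiple of $1+k$, rounded up, and let $L_{j+1}=\lceil\exp\exp L_j\rceil$. Some $j\le k/b+1$ has $\int_{L_j}^{L_{j+1}}K\le b$. Lemma 2, with $L=L_j$ and $\tau=L_{j+1}$, gives $\tau_*\le L_{j+1}$. ∎

For an exponential kernel with $k\ge2$, we may take $L=O((1+p)\ln k)$. Equation (B3) allows $\Sigma^2=k^2p/2$. Thus, when $\alpha>\bar\alpha(m_*,m_*)$,

$$\ln\tau_*\le O\big(k^2(1+p)\big). \tag{B5}$$

## Appendix C: Lyapunov function and the lifetime exponent

In this Appendix we prove Theorem 2. Set $\phi_t=0$ for $t<0$, and measure the recent motion of the network by

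$$\mathcal F(t)=\int_0^\infty w(u)\,\|\phi_t-\phi_{t-u}\|^2\,du.$$

### 1. Most neurons are saturated and still

**Lemma 4.** *Let $K=kw$, with $k\ge\kappa_0p$ and $k$ large, and let $m\ge\mu$ on $[0,\tau]$. Over any subinterval of length at least $k^3$, the time average of $\mathcal F+1-q$ is $O(k^{-2})$.*

*Proof.* We work with Eq. (1) at finite $N$. Put $\Pi_t=\phi\phi^{\mathsf T}/N$, $q=\operatorname{tr}\Pi_t$, and

$$\mathcal D=\int_0^\infty w(u)\,\|\Pi_t-\Pi_{t-u}\|_F^2\,du.$$

We modify the Lyapunov function of Refs. [4,6], using a history term of the kind introduced in Ref. [20]:

$$V=-\frac{\phi^{\mathsf T}(J+A)\phi}{2N}+\frac1N\sum_i\int_0^{\phi_i}\frac{\operatorname{artanh}u}\gamma\,du+\frac k4\int_0^\infty w(u)\,q(t-u)^2\,du-\frac q\gamma.$$

It satisfies $|V|=O(k)$. Let $v=-x+(J+A)\phi$ and $\phi_i'=\gamma(1-\phi_i^2)$. By Itô's formula, the drift of $V$ is

$$-\frac k{4p}\mathcal D+\frac1N\sum_i\phi_i'\Big[-v_i^2+2(\gamma T-\gamma^{-1})\phi_iv_i+T(6\phi_i^2-1)-T(J+A)_{ii}\phi_i'\Big].$$

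This is at most

$$-\frac k{4p}\mathcal D-\frac{\gamma T}2(1-q)+\frac1N\sum_i\phi_i'\Big[\Lambda\phi_i^2-\frac{v_i^2}2-\frac T2\Big]_+. \tag{C1}$$

Only neurons with $v_i^2\le2\Lambda$ and $\phi_i^2\ge T/2\Lambda$ contribute to the sum. Fix a small $c>0$. Neurons with $|x_i|>ck$ contribute an amount exponentially small in $k$. Those with $|(J\phi)_i|>ck$ form a fraction $O(k^{-2})$, by Chebyshev's inequality.

Suppose $q\ge\mu^2/2$. Every remaining contributor has

$$|(A\phi)_i|\le2ck+\sqrt{2\Lambda}\le kq|\phi_i|/2.$$

Hence $\phi_i^2\le4d_i^2/q^2$, where $d=(A/k-\Pi_t)\phi$. Jensen's inequality gives $|d|^2/N\le q\mathcal D$. These neurons therefore contribute at most $8\gamma\Lambda\mathcal D/\mu^2\le k\mathcal D/8p$.

At each time, the event $q<\mu^2/2$ has vanishing probability as $N\to\infty$, and the sum in Eq. (C1) is bounded. Taking expectations and integrating, we find that $\mathcal D+1-q$ has time average $O(k^{-2})$ in the limit. Finally, $C_\phi\ge0$ implies

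$$q(t)^2+q(s)^2-2C_\phi(t,s)^2\ge\tfrac12[q(t)+q(s)]^2-2C_\phi(t,s)^2\ge\tfrac12q(t)\|\phi_t-\phi_s\|^2,$$

so $\mathcal F\le2\mathcal D/\mu^2$. ∎

### 2. Proof of Theorem 2(b)

Assume (H). Since $|C_\phi(t,s)-q(t)|\le\|\phi_t-\phi_s\|$, we have

$$U(t)\le k\big(2e^{-(t-t_0)/p}-1\big)_++k\sqrt{\mathcal F(t)}.$$

Take $L=O(p\ln k)$ large enough for condition (i) of Lemma 2. By Lemma 4, three quarters of the blocks have $\int\mathcal F=O(L/k^2)$. Lemma 3 thus applies with $\Sigma=\sqrt{4TS}+O(\sqrt L)$. All the error terms in Eq. (B4) are $o(k\sqrt p)$. Condition (ii) therefore holds at $\tau=e^{(1+\delta)S}$, and Lemma 2 gives a contradiction. ∎

### 3. Persistence of the plateau

**Lemma 5.** *Let $K=kw+K_0$ with $K_0\ge0$. Let $p\to\infty$ with $\ln p=o(k)$ and $\int K_0=o(k)$. Suppose $m\ge\mu$ up to a grid time $t_1$. Suppose also that, for some random sign $\nu$, the error $E(t)=\|\phi_t-\nu\|$ satisfies*

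$$E(t_1)^2+(w*E^2)(t_1)=O(p^{-2}).$$

*Then, for large $p$, $E(t)^2\le p^{-3/2}$ whenever $t_1\le t\le t_1+e^{(1-\delta)S}$.*

*Proof.* We use induction over grid times. The induction hypothesis keeps $m\ge\mu/2$, so Lemma 1 applies. It also gives $w*E^2=O(p^{-3/2})$ from $t_1$ up to the next grid time. Fix a small $\theta>0$, and define the synaptic trace $a=w*\phi$.

*Reduction to the trace.* Let $f(u)=e^{-u}$ for $u\ge0$. We have $|1-C_\phi(t,s)|\le E(t)+E(s)$, as well as $f\le pw$ and $f*w\le2w$. By the Cauchy–Schwarz inequality,

$$|f*(I-ka)|\le k\,(f*E+f*w*E)+\int K_0=o(k).$$

Also $|f*a-a|\le2/p$, since $|\dot a|\le2/p$.

For $s\ge t_1$, Lemma 1 gives $\|\eta(s)-\eta(t_1)\|=O(p^{-3/4})$. On a unit interval, the contribution of this difference to Eq. (A1) exceeds $\theta k/4$ with probability at most $2e^{-ck^2p^{3/2}}$. This permits a union bound over $e^S$ intervals.

The contributions of $X$, of $\eta(t_1)$ and of the crosstalk before $t_1$ are bounded by one variable of sub-Gaussian norm $O(1)$. The rest of $h$ is $O(1)$. For small $\Delta$, continuity of $\zeta$ now shows that, outside an event of probability $O(p^{-2})$,

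$$|x([t])-ka(t)-\zeta(t)|\le\theta k \tag{C2}$$

from $t_1$ up to the next grid time.

*Cost of a descent.* Put $\hat a=\nu a$. By Chebyshev's inequality, $\hat a(t_1)\ge1-\theta$ except with probability $O(p^{-2})$. If $\hat a$ later reaches $3\theta$, there is an interval on which it passes from $1-\theta$ to $3\theta$ while staying between these values.

On that interval, let $\chi$ be the indicator of $|\zeta|\ge k(\hat a-2\theta)$. We have $p\,\dot{\hat a}=\nu\phi-\hat a$. By Eq. (C2), this is at least $\theta/2$ when $\chi=0$, and it is always at least $-(1+\hat a)$. Therefore

$$\int\zeta^2dt\ge k^2\int\chi\,(\hat a-2\theta)^2dt\ge k^2p\,Q_\theta,\qquad Q_\theta=\int_{3\theta}^{1-\theta}\frac{(a-2\theta)^2}{1+a}\,da.$$

Suppose the descent takes longer than $kp$. Then $\hat a$ has no net increase over its first $kp$ time units, so $\chi=1$ for a time at least $\theta kp/5$ within them. That part alone has $\int\zeta^2\ge\theta^3k^3p/5\ge k^2pQ_\theta$. In either case, some interval of length $kp+1$ starting at an integer has $\int\zeta^2\ge k^2pQ_\theta$.

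On a given such interval, $(\int\zeta^2)^{1/2}$ has mean at most $\sqrt{T(kp+1)}$. By Young's inequality, it is a $\sqrt{2T}$-Lipschitz function of the white noise. Gaussian concentration bounds the probability of this event by

$$\exp[-(1-o(1))k^2pQ_\theta/4T].$$

As $\theta\to0$, $Q_\theta\to\ln2-1/2$. For small $\theta$, a union bound makes the probability of any descent at most $e^{-\delta S/2}$.

*Closing the induction.* In the absence of a descent, Eq. (C2) gives $\nu x\ge\theta k$ at the next grid time, unless $|\zeta|>\theta k$ there. Hence $E^2=O(p^{-2}+e^{-ck})\le p^{-3/2}$. ∎

To prove Theorem 2(a), use Lemma 4 to find a grid time $t_1\le k^3$ with $\mathcal F+1-q=O(k^{-2})$. Take $\nu=\operatorname{sgn}\phi_{t_1}$, with $\operatorname{sgn}0=1$, so that $E(t_1)^2\le1-q(t_1)$. Since $k\ge p$, Lemma 5 applies. It keeps $m(t)$ within $p^{-3/4}$ of $\langle\nu\rangle$. ∎

## Appendix D: Trapping of the transient

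In this Appendix we prove Theorems 3 and 4. Suppose $K(s)\ge\kappa e^{-s/p}$, with $p\ge1$ and $\kappa$ large. The estimates below hold up to a horizon $\tau$, for as long as $m$ has stayed at least $\mu=m(0)/2$. In each application they imply $m>\mu$ at the next grid time, so this condition holds by induction. The constants are uniform for bounded $T$.

### 1. Cued neurons

Let $X=g$, and fix $0<g'<g$. While $x\ge g'$, we have $h\ge\eta$, and Eq. (A1) gives

$$x(t)\ge ge^{-t}+c\kappa\min(t^2,t,p)-|\zeta(t)|-\int_0^te^{-(t-s)}|\eta(s)|\,ds.$$

The supremum of the two random terms has sub-Gaussian norm $O(\kappa^{-1/6})$ on $[0,\kappa^{-1/3}]$, and $O(1)$ on each unit interval. A union bound shows that, except with probability

$$O\big(e^{-c\kappa^{1/3}}+\tau e^{-c\kappa^2p^2}\big), \tag{D1}$$

we have $x\ge g'$ at all times and $x\ge c\kappa$ for $t\ge1$.

### 2. Erased neurons and Theorem 3

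When $X=0$, the output is an odd, nondecreasing function of $m+\eta$ and the integrated noises. Since $m\ge0$, its mean is nonnegative. Together with Eq. (D1) for $\tau=k^3$ and $\kappa p=k$, this gives $m\ge m(0)-\epsilon$ on $[0,k^3]$.

On an erased neuron, $h(0)$ is Gaussian, and is positive with probability $[1+M(\sqrt{\beta/\alpha})]/2$. Fix a small $\theta>0$. We show that nearly all erased neurons with $h(0)\ge3\theta$ saturate at $+1$. Let $t_*=\Omega\kappa^{-1/2}$, with $\Omega$ a large constant. Below, $o(\cdot)$ refers to convergence in probability as $\kappa\to\infty$, with $T\le1/\kappa$.

*Up to time $t_*$.* Compare each neuron with the solution of Eq. (3) in which $h$ and $B$ are removed. That solution is zero for erased neurons and deterministic for cued ones. Since $\kappa t_*^2=\Omega^2$ is fixed, Gronwall's inequality gives $\|\phi_t-c_t\phi_0\|\to0$ uniformly, for bounded deterministic $c_t\ge1-o(1)$. Part 2 of Lemma 1 then gives $\|h(t)-c_th(0)\|\to0$.

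Also $\sup_{t\le t_*}|\zeta|=o(t_*)$. Writing $x_-$ for the negative part, we obtain, on the event $h(0)\ge3\theta$,

$$x(t)\ge2\theta t-o(t_*)-\gamma\kappa\int_0^t\!\!\int_0^sx_-([u])\,du\,ds.$$

Gronwall's inequality gives $x_-=o(t_*)$. Hence $x(t)\ge\theta t$ on $[t_*/2,t_*]$.

*From $t_*$ to $1$.* While $x(t)\ge\theta t$ persists, the plastic term in Eq. (A1) is at least $c\kappa t^3$, with $c$ independent of $\Omega$. On each dyadic interval $[2^jt_*,2^{j+1}t_*]$, the other terms have expected supremum $O(2^jt_*)$. By Markov's inequality, they exceed half this lower bound somewhere with probability at most

$$\sum_jO(4^{-j}\Omega^{-2})=O(\Omega^{-2}).$$

Otherwise $x(t)\ge c\kappa t^3/2\ge\theta t$, and the bound propagates to $t=1$.

*After time $1$.* While $x\ge\theta$, the plastic term is at least $c\kappa\min(t,p)$, and $h\ge-|\eta|-O(1)$. The union bound leading to Eq. (D1) keeps $x\ge c\kappa$ up to time $k^3$.

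Choose $\theta$ small, and then $\Omega$, $\kappa$ and $k$ large, in that order. This proves the overlap bound of Theorem 3 on $[1,k^3]$, with $\epsilon/2$ in place of $\epsilon$. Since $\kappa_0$ is bounded for $T\le1$, Theorem 2(a) extends the bound to time $e^{(1-\delta)S}$. ∎

### 3. Proof of Theorem 4

Choose $g'<g$ with $\tanh\gamma g'>m_*$.

For the lower bound in (a), take $p=k/\kappa$, with $\kappa$ a large constant. By Eq. (D1), $m$ exceeds $m_*$ by a fixed margin up to time $k^3$. Theorem 2(a) then gives $\ln\tau_*\ge S/2\ge ck^3$.

For the upper bound, Theorem 1(b) provides a constant $\tau_1$ exceeding the lifetime of every kernel of strength at most one. Suppose $k/p\le1/\tau_1$. Truncating $kw$ at $\tau_1$ gives such a kernel, and does not change the dynamics before $\tau_1$. Hence $\tau_*<\tau_1$. Otherwise $p\le\tau_1k$, and Eq. (B5) gives $\ln\tau_*\le O(k^3)$. The same bound is $o(k^3)$ if $p=o(k)$.

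For (b), apply Eq. (D1) to the fast part of the kernel, which has $\kappa=k^{0.9}$ and timescale one. Use the horizon $t_1=\lceil2p\ln p\rceil+1$. Then $m\ge m_*$ up to $t_1$, and

$$\|\phi_t-1\|^2=O(e^{-ck^{0.3}})=O(p^{-2})\qquad\text{on }[1,t_1].$$

At time $t_1$, the weight that $w$ assigns to times before $1$ is at most $p^{-2}$. Lemma 5 therefore applies with $\nu=1$. It gives $\tau_*\ge e^{S/2}\ge e^p$. ∎
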